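\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\thesubsection}{\arabic{subsection}}
\begin{document}

\title{Searching for a Shoreline in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the logarithmic spiral to $\R^d$ and prove that spirals are optimal
escape paths from a half space, up to a factor that depends neither on $d$ nor
on the loss function. A sum-of-squares test decides, up to such a factor,
which tail bounds on the search time can be met. The best $p$-th mean ratio
has order $\sqrt d\,\min\{p,d\}$, and serving all $p$ at once costs a further
factor of order $\sqrt{\ln d}$. In an arbitrary convex sea, one fixed spiral is
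within a constant of the min-mean optimum and within $O(\sqrt d)$ of the
min-max optimum. No path improves on the latter order.
\end{abstract}

Fog hides a flat shore from a ship in $\R^d$. The shore may lie in any
direction and at any distance, and a search is judged by the ratio of the time
spent to that distance. For $d=2$, Baeza-Yates, Culberson \& Rawlins \cite{BCR}
proposed a logarithmic spiral. Finch \& Zhu \cite{FZ} computed the best spiral
for the worst direction (min-max, ratio $13.8111...$) and for a uniformly random
direction (min-mean, ratio $7.0321...$). Temerev \cite{Te} has recently given a
computer-assisted proof that the first of these is optimal among all paths.
Finch \& Zhu also asked what should replace the spiral in space. That question
is our subject.

The earlier work known to us for $d>2$ concerns the worst case. Antoniadis,
Hoeksma, Kisfaludi-Bak \& Schewior \cite{AHKS} achieved ratio $O(d^{3/2})$ by
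touring cross polytopes. Bansal, Kuszmaul \& Kuszmaul \cite{BKK} gave a nearly
matching lower bound, and a matching one due to Nazarov appears in Ghomi \&
Wenk \cite{GW}. Koch \cite{K1,K2} showed that discretely self-similar paths
approach the optimum and that its value is computable, and he put forward
exponentially growing oscillators as candidates for the best path.

We give an explicit family of spirals and prove that it suffices for all
criteria simultaneously. \emph{For every path, deterministic or random, there
is a spiral whose search time is stochastically at most $K$ times as long},
where $K$ is an absolute constant and the given path is assessed at its least
favorable distances (Theorem 6). The amplitudes of the spiral are read off from
the eigenvalues of the velocity covariance of the path. We then determine which
tail bounds can be met (Theorem 8). In particular the min-mean ratio, which is
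also the randomized competitive ratio, has order $\sqrt d$ rather than
$d^{3/2}$. The criteria between min-mean and min-max turn out to conflict by a
factor of order $\sqrt{\ln d}$, and this conflict disappears if the distance is
known (Theorem 9).

The last two sections replace the half space by an arbitrary convex sea, in the
spirit of Bellman's forest problem \cite{FW}. Our captain knows nothing, while
his rival has a chart with the starting point marked and lacks only a compass.
(Langetepe \& K\"ubel \cite{LK} studied a related comparison in the plane.) The
chart is worth a bounded factor on average (Theorem 10) and a factor of order
$\sqrt d$ in the worst case (Theorem 13).

Our constants are large. The content of the theorems is their uniformity in the
dimension, the criterion and the sea; we do not identify an exactly optimal
path for $d=3$.

\subsection{Spatial Setting: Spirals}

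Let $d\ge2$. A \textbf{path} is a $1$-Lipschitz map $\gamma:[0,\infty)\to\R^d$
with $\gamma(0)=0$, and a \textbf{unit arc} is such a map on $[0,1]$. The shore
with unit normal $u$ at distance $R>0$ is reached at time
\[
T_\gamma(u,R)=\inf\{t:\langle\gamma(t),u\rangle\ge R\}\in[R,\infty].
\]
In probabilistic statements, $u$ is uniform on the unit sphere and $g$ is a
standard Gaussian vector in $\R^d$. Paths and arcs may be random, independently
of $u$ and $g$. We write $P_n$ for the projection onto the first $n$
coordinates and $B$ for the closed unit ball. The letters $c,C$ denote positive
absolute constants, as do the constants implied by $\asymp$.

Given a nonzero sequence $a_1\ge\cdots\ge a_d\ge0$, put
\[
A=\operatorname{diag}(a_1,\ldots,a_d),\qquad
\cL(a)=\Big(\sum_{j=1}^d j^2a_j^2\Big)^{1/2},\qquad \kappa=\frac1{2\pi}.
\]
The \textbf{spiral} $\sigma_a$ is the curve
\[
e^{\kappa\theta}\,(a_1\cos\theta,\ a_1\sin\theta,\ a_3\cos3\theta,\
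a_3\sin3\theta,\ a_5\cos5\theta,\ \ldots),\qquad-\infty<\theta<\infty,
\]
cut off after $d$ coordinates and traversed at unit speed. If $d$ is even,
dilating $\sigma_a$ is the same as rotating it, so the law of $T/R$ does not
depend on $R$, just as in the plane. If $d$ is odd, the last coordinate is a
smooth version of the logarithmic coil of \cite{FZ}. Some such device is
necessary, because a one-parameter group of rotations then fixes an axis. Two
elementary facts will be used throughout.

\head{Lemma 1.} \textit{The convex hull of $\sigma_a[0,t]$ contains the
ellipsoid $\dfrac{t}{25\,\cL(a)}\,AB$. Equivalently, for all $u$ and $R$,}
\[
\frac{T_{\sigma_a}(u,R)}{R}\le\frac{25\,\cL(a)}{|Au|}.
\]

\head{Lemma 2.} \textit{For $1\le n\le d$ and $0<\varepsilon<1$,}
\begin{gather}
\Prob\big(|P_nu|\le\varepsilon\sqrt{n/d}\,\big)\le(\varepsilon\sqrt e)^n,\qquad
\Prob\big(|g|\le\varepsilon\sqrt d\,\big)\le(\varepsilon\sqrt e)^d,\label{small}\\
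\Prob(|P_2u|\ge\varepsilon)=(1-\varepsilon^2)^{(d-2)/2},\qquad
\E\exp(d\,u_1^2/4)\le\sqrt2.\label{large}
\end{gather}

\head{Proof of Lemma 1.} The derivative of the curve with respect to $\theta$
has norm at most $\sqrt{1+\kappa^2}\,\cL(a)e^{\kappa\theta}$. By time $t$ the
ship has therefore reached the angle $\Theta$ defined by
$\sqrt{1+4\pi^2}\,\cL(a)e^{\kappa\Theta}=t$. Write the inner product of the
curve with $u$ as $e^{\kappa\theta}f(\theta)$. The mean square of $f$ over a
period is at least $|Au|^2/2$, and $f(\theta+\pi)=-f(\theta)$ because all
frequencies are odd. Hence $f\ge|Au|/\sqrt2$ somewhere in
$[\Theta-2\pi,\Theta]$. The support function of the hull at $u$ is thus at
least $e^{\kappa\Theta-1}|Au|/\sqrt2$. Finally, $e\sqrt2\sqrt{1+4\pi^2}<25$.

\head{Proof of Lemma 2.} For $0<\beta<1$, the Chernoff bound
$(\beta e^{1-\beta})^{n/2}$ holds both for $\Prob(|P_ng|^2\le\beta n)$ and for
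$\Prob(|P_nu|^2\le\beta n/d)$; see \cite[Lemma 2.2]{DG} for the latter. This
gives (\ref{small}). For $d>2$, the variable $|P_2u|^2$ has the beta law with
parameters $1$ and $(d-2)/2$. Since $g$ has the law of $|g|u$ with independent
factors and $\E|g|^{2k}\ge d^k$, we have $\E(d\,u_1^2)^k\le\E g_1^{2k}$. Summing
the exponential series gives $\E\exp(d\,u_1^2/4)\le\E\exp(g_1^2/4)=\sqrt2$.

\subsection{Spatial Setting: Arbitrary Loss}

Lemma 1 says that a spiral encloses an ellipsoid. We now show that the hull of
any arc, seen from a random direction, is no larger than an ellipsoid of
comparable cost. For a unit arc $\eta$, define
\[
N(x)=\max_{0\le s\le1}|\langle\eta(s),x\rangle|,\qquad
Q=\int_0^1\eta'(s)\,\eta'(s)^{\mathsf T}\,ds.
\]
Let $p_1\ge\cdots\ge p_d\ge0$ be the eigenvalues of $Q$, so that
$\sum p_j\le1$, and put
\[
q_n=\max_{1\le j\le n}\,(j/n)^2p_j .
\]
The sequence $q_n$ is nonincreasing, since $p_{n+1}\le p_n\le q_n$, and
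$q_1\le1$. From $j^2p_j\le2\sum_{i\le j}ip_i$ and $\sum_{n\ge i}n^{-2}\le2/i$
we obtain
\begin{equation}
\sum_{n=1}^dq_n\le4.\label{budget}
\end{equation}
For a random unit arc, put $\bar q_n=\E q_n$ and
\[
x_0=\frac{40}{\sqrt d},\qquad x_n=40\sqrt{\frac{\bar q_n}{nd}}\quad(1\le n\le d).
\]
Thus $x_0\ge x_1\ge\cdots\ge x_d$.

\head{Lemma 3.} \textit{For a fixed unit arc, $1\le n\le d$ and $\varepsilon>0$,}
\[
\Prob(N(g)\le\varepsilon)\ge\exp\Big(-n-\frac{\pi^2q_n}{8\varepsilon^2}\Big).
\]

\head{Lemma 4.} \textit{For a random unit arc, $1\le n\le d$ and $x>0$,}
\begin{align}
\Prob(N(u)<x)&>e^{-3n}&&\text{\textit{if} }x\ge x_n,\label{low}\\
\Prob(N(u)\ge x)&\le e^{-dx^2/8}&&\text{\textit{if} }x\ge2/\sqrt d.\label{up}
\end{align}

\head{Lemma 5.} \textit{For every random unit arc there is a sequence $a$, with
$a_1=1360$ and $\cL(a)\le5000$, such that}
\[
\Prob(|Au|<x)\le\Prob(N(u)<x)\qquad\text{\textit{for all} }x>0.
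\]

\head{Proof of Lemma 3.} We may assume that $Q$ has rank $r\ge1$. Let
$v_1,\ldots,v_r$ be orthonormal eigenvectors for $p_1,\ldots,p_r$, and put
$\psi_j=\langle\eta,v_j\rangle/\sqrt{p_j}$. The derivatives $\psi_j'$ are
orthonormal in $L^2[0,1]$. Let $W$ be a standard Brownian motion and
$\xi_j=\int_0^1\psi_j'\,dW$. The $\xi_j$ are independent standard Gaussians, so
\[
\Prob(N(g)\le\varepsilon)=\Prob\big((\sqrt{p_j}\,\xi_j)_j\in D\big),\qquad
D=\Big\{y\in\R^r:\max_{[0,1]}\Big|\sum_jy_j\psi_j\Big|\le\varepsilon\Big\}.
\]
Put $b=\sqrt{q_n}$ and $b_j=\min\{\sqrt{p_j},b\}$. The density of
$\sqrt{p_j}\,\xi_j$ is everywhere at least $b_j/\sqrt{p_j}$ times the density
of $b_j\xi_j$. This factor is at least $j/n$ for $j\le n$, and equals $1$ for
$j>n$. Since $n!/n^n\ge e^{-n}$,
\[
\Prob(N(g)\le\varepsilon)\ge e^{-n}\,\Prob\big((b_j\xi_j)_j\in D\big).
\]
Anderson's inequality \cite{An} states that adding an independent vector to a
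centered Gaussian vector (or continuous Gaussian process) cannot increase the
probability of a closed symmetric convex set. We use it first to raise each
$b_j$ to $b$. We use it again to add $b\,(W-\sum\xi_j\psi_j)$, which is
independent of the $\xi_j$ because $\E W(s)\xi_j=\psi_j(s)$. This gives
\[
\Prob\big((b_j\xi_j)_j\in D\big)\ge\Prob(b\xi\in D)\ge
\Prob\Big(\max_{[0,1]}|W|\le h\Big),\qquad h=\varepsilon/b.
\]
Stop the martingale $\cos(\pi W(s)/2h)\exp(\pi^2s/8h^2)$ when $|W|$ reaches
$h$. Its expectation at $s=1$ is $1$, so the last probability is at least
$\exp(-\pi^2/8h^2)$.

\head{Proof of Lemma 4.} Take $u=g/|g|$ and $\varepsilon=x\sqrt d/34$. If
$x\ge x_n$, then $\pi^2\bar q_n/8\varepsilon^2\le n$. Lemma 3 and Jensen's
inequality give $\Prob(N(g)\le\varepsilon)\ge e^{-2n}$. If
$N(g)\le\varepsilon$ and $|g|>\sqrt d/34$, then $N(u)<x$. Since
$\sqrt e/34<e^{-3}$, it follows from (\ref{small}) that
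\[
\Prob(N(u)<x)\ge e^{-2n}-e^{-3d}>e^{-3n}.
\]
Next, $N(u)\le\int_0^1|\langle\eta'(s),u\rangle|\,ds$, so Jensen's inequality
and (\ref{large}) give $\E\exp(dN(u)^2/4)\le\sqrt2$. Hence
$\Prob(N(u)\ge x)\le\sqrt2\,e^{-dx^2/4}$, which implies (\ref{up}).

\head{Proof of Lemma 5.} Define
\[
a_1=a_2=1360,\qquad a_n=1360\sqrt{\frac{\bar q_{n-1}}{n(n-1)}}\quad(3\le n\le d).
\]
This sequence is nonincreasing, and $a_n\ge34\sqrt{d/n}\;x_{n-1}$ for
$1\le n\le d$. By (\ref{budget}),
$\cL(a)^2\le1360^2(5+\frac32\cdot4)<5000^2$. Note that $|Au|\ge a_n|P_nu|$ for
every $n$. There are four ranges of $x$.

If $x<x_d$, then $|Au|\ge a_d>x$, and the left side vanishes.

If $x_n\le x\le x_{n-1}$, then (\ref{small}) and (\ref{low}) give
\[
\Prob(|Au|<x)\le\Prob\big(|P_nu|<\sqrt{n/d}\,/34\big)\le e^{-3n}<\Prob(N(u)<x).
\]

If $x_0<x\le1$, then (\ref{large}) and (\ref{up}) give
\[
\Prob(|Au|\ge x)\ge\Prob(|P_2u|\ge x/4)\ge e^{-dx^2/16}\ge\Prob(N(u)\ge x).
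\]

If $x>1$, then the right side equals $1$.

\head{Theorem 6.} \textit{Let $K=250000$. For every $d$ and every path $\gamma$
in $\R^d$, deterministic or random, there is a spiral $\sigma$ such that}
\[
\sup_{R>0}\ \E\,\Phi\Big(\frac{T_\sigma(u,R)}{KR}\Big)\ \le\
\limsup_{R\to\infty}\ \E\,\Phi\Big(\frac{T_\gamma(u,R)}{R}\Big)
\]
\textit{for all nondecreasing functions $\Phi:[0,\infty]\to[0,\infty]$.}

\medskip
The spiral does not depend on $\Phi$. Powers $\Phi$ give the mean and the
higher moments. Indicator functions give the median, all other quantiles, and
the worst case. (The set of $u$ with $T(u,R)>t$ is open, so it is empty if it
has probability zero.)

\head{Proof of Theorem 6.} For $t>0$, consider the unit arc
$\eta(s)=\gamma(ts)/t$. For every $\lambda>0$,
\begin{equation}
N(u)<1/\lambda\quad\Longrightarrow\quad
T_\gamma(u,R)>\lambda R\ \text{ for }R=t/\lambda.\label{link}
\end{equation}
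Let $k$ be a positive integer and choose $\ln t$ uniformly from $[k,2k]$,
independently of everything else. Lemma 5, applied to the resulting random arc,
yields a sequence $a^{(k)}$. Put $X_k=T_\gamma(u,t)/t$. Replacing $t$ by
$t/\lambda$ changes its law by at most $|\ln\lambda|/k$ in total variation, so
(\ref{link}) gives
\[
\Prob\big(|A^{(k)}u|<1/\lambda\big)\le\Prob(X_k>\lambda)+|\ln\lambda|/k.
\]
Pass to a subsequence along which $a^{(k)}\to a$. Then $\cL(a)\le5000$, and
$Z=1/|Au|$ is almost surely finite because $a_1=1360$. By Fatou's lemma,
\[
\Prob(Z>\lambda)\le\liminf_k\Prob(X_k>\lambda)\qquad(0<\lambda<\infty).
\]
Fix $y\ge0$ and let $\lambda=\inf\{z:\Phi(z)>y\}$. If $0<\lambda<\infty$, then
$\Phi(Z/2)>y$ implies $Z>\lambda$, and $X_k>\lambda$ implies $\Phi(X_k)>y$.
Therefore
\[
\Prob(\Phi(Z/2)>y)\le\liminf_k\Prob(\Phi(X_k)>y).
\]
This remains true if $\lambda=0$, when the right side is $1$, and if
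$\lambda=\infty$, when the left side is $0$. Integrating over $y$ and using
Fatou's lemma again,
\[
\E\Phi(Z/2)\le\liminf_k\E\Phi(X_k)\le
\limsup_{R\to\infty}\E\Phi(T_\gamma(u,R)/R).
\]
By Lemma 1, the spiral $\sigma=\sigma_a$ satisfies $T_\sigma(u,R)/R\le KZ/2$
for all $R$. This completes the proof.

\medskip
The same lemmas show that $\cL$ is the true cost of enclosing an ellipsoid. For
a ball, the lower bound below is Nazarov's theorem \cite{GW}.

\head{Theorem 7.} \textit{The shortest curve from the origin whose convex hull
contains $AB$ has length between $\cL(a)/2720$ and $25\,\cL(a)$.}

\head{Proof of Theorem 7.} The upper bound is Lemma 1. For the lower bound,
rescale so that the curve is a unit arc. Then $N(u)\ge a_n|P_nu|$. If $a_n>0$
and $x=a_n\sqrt{n/d}\,/34$, then $\Prob(N(u)<x)\le e^{-3n}$ by (\ref{small}),
so $x<x_n$ by (\ref{low}). Thus $na_n\le1360\sqrt{q_n}$ for all $n$, and
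(\ref{budget}) gives $\cL(a)\le2720$.

\subsection{Spatial Setting: From Min-Mean to Min-Max}

Let $0<\lambda_1\le\cdots\le\lambda_d\le\infty$. Say that $\gamma$
\textbf{meets the deadlines} $\lambda_n$ if
\[
\Prob\big(T_\gamma(u,R)>\lambda_nR\big)\le e^{-n}
\qquad\text{for all }R\ge1\text{ and }1\le n\le d.
\]
Up to a constant factor, a single number decides whether this can be done:
\[
\Lambda=\Big(d\sum_{n=1}^d\frac n{\lambda_n^2}\Big)^{1/2}.
\]

\head{Theorem 8.} \textit{If $\Lambda>310$, then no path, deterministic or
random, meets the deadlines. If $\Lambda\le1/125$, then some spiral meets them,
even for all $R>0$, and also satisfies $T(u,R)\le\lambda_dR$ for all $u$ and $R$.}

\head{Proof of Theorem 8.} Suppose that $\gamma$ meets the deadlines. Fix $t$
larger than every finite $\lambda_m$ and let $\eta(s)=\gamma(ts)/t$. By
(\ref{link}), $\Prob(N(u)<1/\lambda_m)\le e^{-m}$ for all $m$. Since
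$1-e^{-1/2}>e^{-1}$, inequality (\ref{up}) forces $1/\lambda_1<2/\sqrt d$. For
$m\ge3$ and $n=\lfloor m/3\rfloor$, inequality (\ref{low}) forces
$1/\lambda_m\le x_n$. Each $n$ arises from at most three values of $m$, all at
most $5n$. Hence
\[
\Lambda^2\le12+15\,d\sum_nnx_n^2=12+24000\sum_n\bar q_n<310^2 .
\]

Conversely, suppose that $0<\Lambda\le1/125$; the case $\Lambda=0$ is trivial.
Take $a_n=5\sqrt{d/n}\,/\lambda_n$, so that $\cL(a)=5\Lambda$. Lemma 1 gives
$T_{\sigma_a}(u,R)\le R/|Au|$. The $n$-th deadline can therefore be missed only
if $|P_nu|<\sqrt{n/d}\,/5$. This has probability at most $e^{-n}$ by
(\ref{small}), and it is impossible when $n=d$.

\medskip
Now define, for $1\le p\le\infty$,
\[
M_p(\gamma,R)=\frac{\big(\E\,T_\gamma(u,R)^p\big)^{1/p}}{R},\qquad
\mu_p=\sqrt d\,\min\{p,d\},
\]
with the essential supremum when $p=\infty$. The min-mean problem is the case
$p=1$ and the min-max problem is the case $p=\infty$.

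\head{Theorem 9.}
\textit{(a) Every path satisfies $M_p(\gamma,R)\ge c\mu_p$ for all $p$ and $R$.}

\textit{(b) For each $p$, one spiral satisfies $M_p(\sigma,R)\le C\mu_p$ for all $R$.}

\textit{(c) For each $R$, one path satisfies $M_p(\gamma,R)\le C\mu_p$ for all $p$.}

\textit{(d) If neither $p$ nor $R$ is given, then}
\[
\inf_\gamma\ \sup_{p,R}\ \frac{M_p(\gamma,R)}{\mu_p}\asymp\sqrt{\ln d},
\]
\textit{and a spiral attains this order.}

\head{Proof of Theorem 9.} (a) Let $n=\lfloor\min\{p,d\}\rfloor$,
$\lambda=n\sqrt d/80$ and $t=\lambda R$. The arc $\gamma(ts)/t$ has
$\bar q_n\le4/n$ by (\ref{budget}), so $x_n\le1/\lambda$. By (\ref{low}) and
(\ref{link}), $\Prob(T_\gamma>\lambda R)>e^{-3n}$. Hence
$M_p\ge e^{-3}\lambda$.

(b) Let $\sigma^{(m)}$ be the spiral with $a_1=\cdots=a_m=1$ and all other
$a_j=0$. By Lemma 1,
\begin{equation}
T_{\sigma^{(m)}}(u,R)/R\le25\,m^{3/2}/|P_mu|=25\,m\sqrt{ed}\;Y,\label{flat}
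\end{equation}
where the equality defines $Y$. By (\ref{small}), $\Prob(Y>y)\le y^{-m}$ for
$y\ge1$. Take $m=\min\{d,\lceil2p\rceil\}$. Either $m=d$ and $Y\le1$, or
$m\ge2p$ and $\E Y^p\le2$.

For the remaining parts, observe that
\begin{equation}
0\le X\le d\ \text{ and }\ \Prob(X>n)\le e^{-n}\ \ (1\le n\le d)
\quad\Longrightarrow\quad\|X\|_p\le2\min\{p,d\},\label{tail}
\end{equation}
because such an $X$ is stochastically smaller than $1$ plus a standard
exponential variable.

(c) Let $m$ run through the values $\min\{2^k,d\}$, $k=1,2,\ldots$, stopping at
$d$. In stage $m$, follow $\sigma^{(m)}$ for time $125\,m\sqrt d\,R$ and then
retrace it. By (\ref{flat}) and (\ref{small}), the stage fails with probability
at most $e^{-m}$, and it cannot fail if $m=d$. It ends by time
$750\,m\sqrt d\,R$. For every $n\le d$ there is a stage with $n\le m\le2n$, so
(\ref{tail}) applies to $X=T/(1500\sqrt d\,R)$.

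(d) Let $H_d=1+\frac12+\cdots+\frac1d$. Suppose that $M_p(\gamma,R)\le J\mu_p$
for all $p$ and $R$. By Markov's inequality, $\gamma$ meets the deadlines
$\lambda_n=eJn\sqrt d$. For these, $\Lambda=\sqrt{H_d}/(eJ)$, so Theorem 8
gives $J\ge\sqrt{H_d}/(310e)$. Conversely, the deadlines
$\lambda_n=125\,n\sqrt{dH_d}$ have $\Lambda=1/125$. Take the spiral of Theorem 8
and apply (\ref{tail}) to $X=T/(\lambda_1R)$.

\medskip
Rotating a path at random makes all directions equivalent. The case $p=1$
therefore shows that the best randomized competitive ratio, against an
adversary who picks both $u$ and $R$, has order $\sqrt d$. A planar spiral
already achieves this order. The higher harmonics serve to shorten the tail,
and (\ref{budget}) shows that they all draw on the same limited speed.

\subsection{Convex Setting: Min-Mean}

A \textbf{sea} is now an open convex set $\Omega\ne\R^d$ containing the origin.
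The unknown orientation is a matrix $U\in O(d)$, Haar distributed and
independent of the path when we average. The escape time is
\[
\tau_\gamma(U)=\inf\{t:U\gamma(t)\notin\Omega\}.
\]
The rival's path $\gamma$ may depend on $\Omega$. Ours is always the spiral
$\sigma_*$ given by
\[
a_1=a_2=1,\qquad a_j=\frac1{j\sqrt d}\quad(3\le j\le d).
\]
Since $\cL(a)\le\sqrt6$, Lemma 1 gives
\begin{equation}
\operatorname{conv}\sigma_*[0,t]\supseteq\frac t{62}\,AB.\label{star}
\end{equation}

\head{Theorem 10.} \textit{For every sea and every path $\gamma$, we have}
$\E\tau_{\sigma_*}\le3000\,\E\tau_\gamma$.

\head{Proof of Theorem 10.} Let $\nu$ be the nonzero seminorm whose open unit
ball is $\Omega\cap(-\Omega)$, and let $m=\E\nu(u)$. If $\tau_\gamma\le t$, then
$\int_0^t\nu(U\gamma'(s))\,ds\ge1$. Thus $\Prob(\tau_\gamma\le t)\le mt$, and
\[
\E\tau_\gamma\ge\frac1{2m}.
\]

Let $w$ and $z=0.674...$ be the medians of $\nu(g)$ and $|g_1|$. The
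S-inequality of Lata\l a \& Oleszkiewicz \cite{LO} states that
\[
\Prob(\nu(g)\le sw)\le\Prob(|g_1|\le sz)\qquad(0\le s\le1),
\]
with the reverse inequality for $s\ge1$. The first half gives
$\Prob(\nu(g)\le x)\le x/w$ for all $x>0$. The second gives
\[
m\,\E|g|=\E\nu(g)\le w\,(1+\E|g_1|/z)\le3w.
\]
Since $|g|\le2\E|g|$ with probability at least $1/2$, independently of $g/|g|$,
\[
\Prob(\nu(u)\le x)\le2\Prob\big(\nu(g)\le2x\E|g|\big)\le12x/m.
\]
Let $V$ be the maximum of $\nu$ on the unit circle of the plane spanned by
$Ue_1$ and $Ue_2$. This plane has the same law as the span of two independent
copies of $u$, so $\Prob(V\le x)\le(12x/m)^2$. If $\tau_{\sigma_*}>t$, then by
(\ref{star}) the sea contains the centered disk of radius $t/62$ in this plane,
whence $t<62/V$. Therefore
\[
\E\tau_{\sigma_*}\le62\int_0^\infty\min\Big\{1,\Big(\frac{12}{my}\Big)^2\Big\}\,dy
=\frac{1488}m\le3000\,\E\tau_\gamma .
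\]

\subsection{Convex Setting: Min-Max}

Call $X\eta$, for $X\in O(d)$, a \textbf{copy} of the arc $\eta$. The worst-case
comparison turns on how long one must sail before the convex hull of the track
contains a copy of every unit arc. Paths in this section are deterministic.

\head{Lemma 11.} \textit{Every unit arc has a copy inside the ellipsoid}
$\sum_j j^2y_j^2\le19^2$.

\head{Lemma 12.} \textit{There is an absolute constant $c>0$ such that, for
every path $\sigma$, some unit arc has no copy inside the convex hull of
$\sigma[0,c\sqrt d\,]$.}

\head{Proof of Lemma 11.} Let $\eta$, $Q$ and $p_j$ be as in Section 2. For a
probability measure $\rho$ on $[0,1]$, let $s_1\ge\cdots\ge s_d$ be the
eigenvalues of $S_\rho=\int\eta\eta^{\mathsf T}d\rho$. Given $n\ge1$, mark the
points $i/n$ and $\min\{t:\rho[0,t]\ge i/n\}$ for $1\le i\le n$. Together with
$0$, they cut $[0,1]$ into open intervals of length and $\rho$-measure at most
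$1/n$.

Let $x$ be a unit vector orthogonal to the first $n$ eigenvectors of $Q$ and to
the values of $\eta$ at the marked points. Then $f=\langle\eta,x\rangle$
vanishes at the endpoints of each interval $I$, so $f^2\le n^{-1}\int_If'^2$ on
$I$. Summing,
\[
\langle S_\rho x,x\rangle=\int f^2d\rho\le\frac1{n^2}\int_0^1f'^2\le\frac{p_{n+1}}{n^2}.
\]
We imposed at most $3n$ linear conditions on $x$, so
$s_{3n+1}\le p_{n+1}/n^2$ whenever $3n<d$. Since $\tr S_\rho\le1$,
\[
\sum_jj^2s_j\le9+\sum_{1\le n<d/3}3(3n+3)^2\,\frac{p_{n+1}}{n^2}\le117.
\]

Let $\mathcal M$ be the convex hull of the symmetric matrices with eigenvalues
$1,4,\ldots,d^2$. We have shown that for each $\rho$, some $M\in\mathcal M$
satisfies $\tr(MS_\rho)\le117$. Both $\mathcal M$ and the set of all $S_\rho$
are compact and convex, so by the minimax theorem one $M$ works for every
$\rho$. Taking point masses, $\langle M\eta(t),\eta(t)\rangle\le117$ for all
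$t$. Let $m_1\le\cdots\le m_d$ be the eigenvalues of $M$. The sum of the $j$
smallest eigenvalues is a concave function of a symmetric matrix, so
$jm_j\ge1+4+\cdots+j^2\ge j^3/3$. In an eigenbasis of $M$, therefore,
$\sum j^2\eta_j(t)^2\le351<19^2$.

\head{Proof of Lemma 12.} We use Sudakov's inequality \cite[Theorem 3.18]{LT}:
a set $Z\subset\R^d$ with $\E\sup_{z\in Z}\langle g,z\rangle\le\ell$ can be
covered by at most $\exp(C_0\ell^2/\varepsilon^2)$ balls of radius
$\varepsilon$, where $C_0$ is absolute. Put
\[
\beta=\frac1{17(C_0+6)},\qquad c=\frac{\beta^{3/2}}{230},\qquad L=c\sqrt d,\qquad
H=\operatorname{conv}\sigma[0,L].
\]
If $d<2/\beta$, then $L<1$ and a unit segment has no copy in $H$. Assume that
$d\ge2/\beta$, and let $n=\lfloor\beta d\rfloor\ge\beta d/2$. Let $S$ be the set
of unit vectors in $4dH$. We first show that $S$ has a small covering.

Cut $\sigma[0,L]$ into $n$ pieces of equal duration. Let $F$ be the span of
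their initial points, and let $\Pi$ be the orthogonal projection onto
$F^\perp$. The images $z_1,\ldots,z_n$ of the pieces under $4d\,\Pi$ are curves
from the origin, each of length at most
\[
\ell=4dL/n\le\sqrt n/20.
\]
Let $x\in S$. Its component in $F$ lies in the unit ball of $F$, which has a
$\frac1{20}$-net of at most $41^n$ points. Its component $\Pi x$ is the mean of
a random point of $z_1\cup\cdots\cup z_n$. The average of $n$ independent such
points has mean square distance at most $\ell^2/n$ from $\Pi x$. Hence $\Pi x$
is within $\frac1{20}$ of one of the Minkowski averages
\[
Z=(z_{i_1}+\cdots+z_{i_n})/n,\qquad 1\le i_1\le\cdots\le i_n\le n.
\]
There are at most $4^n$ of these. Each satisfies
$\E\sup_{z\in Z}\langle g,z\rangle\le\ell$, because each $z_i$ does, and so is
covered by at most $e^{C_0n}$ balls of radius $\frac1{20}$. Altogether, $S$ can
be partitioned into at most
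\[
(164\,e^{C_0})^n\le e^{d/17}
\]
cells of diameter at most $\frac12$.

For $Y\in O(d)$, let $\eta_Y$ be the unit arc that travels from the origin out
to each of the $2d$ points $e_j/4d$ and $Ye_j/4d$, returning each time. Suppose
that every $\eta_Y$ has a copy $X\eta_Y$ in $H$. Then the columns of $X$ and of
$XY$ lie in $S$. Label $Y$ by the list of their $2d$ cells. If $Y$ and $Y'$
have the same label, then in the Hilbert--Schmidt norm
\[
\|Y-Y'\|=\|XY-XY'\|\le\|XY-X'Y'\|+\|X'-X\|\le\sqrt d,
\]
that is, $\tr(Y'^{\mathsf T}Y)\ge d/2$. Thus $O(d)$ is covered by at most
$e^{2d^2/17}$ translates of the set $\{Y:\tr Y\ge d/2\}$.

On the other hand, $\E(\tr U)^k$ is the dimension of the space of
$O(d)$-invariant tensors in $(\R^d)^{\otimes k}$. That space is spanned by
tensors indexed by the perfect matchings of $k$ points \cite{We}, so
$\E(\tr U)^k\le\E g_1^k$. Hence $\E e^{s\tr U}\le e^{s^2/2}$ for $s\ge0$, and
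$\Prob(\tr U\ge d/2)\le e^{-d^2/8}$. Since $2/17<1/8$, the translates cannot
cover $O(d)$. This contradiction proves the lemma.

\head{Theorem 13.} \textit{For every sea, every path $\gamma$ and every $t>0$,}
\[
\Prob\big(\tau_{\sigma_*}>1200\sqrt d\;t\big)\le\Prob(\tau_\gamma>t),\qquad
\sup_U\tau_{\sigma_*}(U)\le1200\sqrt d\ \sup_U\tau_\gamma(U).
\]
\textit{Conversely, for every path $\sigma$ there are a bounded sea and a path
$\gamma$ with}
\[
\sup_U\tau_\gamma(U)\le1,\qquad\sup_U\tau_\sigma(U)\ge c\sqrt d.
\]

\head{Proof of Theorem 13.} Put $t'=1200\sqrt d\;t$. The amplitudes of
$\sigma_*$ satisfy $a_j\ge1/(j\sqrt d)$ for all $j$, and $1200/62>19$. By
(\ref{star}) and Lemma 11, there is $X\in O(d)$ with
$X\gamma[0,t]\subseteq\operatorname{conv}\sigma_*[0,t']$. Since the sea is
convex, $\tau_{\sigma_*}(U)>t'$ implies $\tau_\gamma(UX)>t$. This gives the
second inequality, and the first follows because $UX$ is Haar distributed.

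For the converse, let $H=\operatorname{conv}\sigma[0,c\sqrt d\,]$, and let
$\gamma$ begin with the arc supplied by Lemma 12. By compactness,
\[
\delta=\min_{U\in O(d)}\ \max_{0\le s\le1}\ \operatorname{dist}(U\gamma(s),H)>0.
\]
Take $\Omega=\{x:\operatorname{dist}(x,H)<\delta\}$. Then $\tau_\gamma(U)\le1$
for every $U$, whereas $\tau_\sigma(U)>c\sqrt d$ when $U$ is the identity.

\subsection{Acknowledgements}

Several ideas above come from elsewhere. The closed curve with odd harmonics
that underlies $\sigma_a$ is a weighted form of the symmetric moment curve of
Barvinok \& Novik \cite{BN}. Passing from a Gaussian measure estimate to the
sphere, as in Lemma 4, is Nazarov's method \cite{GW}; he obtains his estimate by
chaining with slabs. Lemma 3 is in the spirit of the small ball comparisons of
Li \& Linde \cite{LL} and Chen \& Li \cite{CL}. What we need from it, beyond a
bound for each separate $n$, is the summability (\ref{budget}). Relatives of
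Lemma 11 include the covers of H\aa stad, Linusson \& W\"astlund \cite{HLW} and
Kozdoba's $L^2$ estimate for projections of curves \cite{Ko}. The sampling step
in Lemma 12 is Maurey's empirical method.

\end{document}
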